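# Optimal Stability of Kernel Clustering: Single Kernel, Multiple Kernels and No Eigengap

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple kernel clustering (MKC) embeds unseen points by extending the leading eigenvectors of a learned kernel matrix. For $n$ samples, $K$ clusters and $m$ kernels, Liang et al. (2022) bounded the stability of this embedding by $\mathcal O(Kn^{-3/2})$ for one kernel and by $\mathcal O((m+1)Kn^{-3/2})$ for SimpleMKKM. Under weaker eigenvalue conditions, we improve both bounds to $\mathcal O(1/(n^2\lambda\gamma))$, where $\lambda$ and $\gamma$ are the normalized $K$-th eigenvalue and $K$-th eigengap. The constant is absolute, and the order is optimal for the embedding for every $m$. We then remove all eigenvalue conditions. With eigenfunctions of unit norm, we show that the best uniform stability attainable by any algorithm with accuracy $\varepsilon$ is $\Theta(K^2/(n\varepsilon^2))$ for $K/n\le\varepsilon\lesssim 1/m$, and we give an algorithm that attains it. Finally, one population eigengap suffices to improve the expected excess risk bound of SimpleMKKM from $\widetilde{\mathcal O}(n^{-1/2})$ to $\mathcal O(1/n)$.

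## 1 Introduction

MKC combines several base kernels and clusters the data using the leading eigenvectors of the combined kernel matrix. Liang et al. [1] extended these eigenvectors to new points and analyzed the resulting method, MKC-AE, through algorithmic stability. Their main theorem states that replacing one training point changes a pairwise loss by $\mathcal O(Kn^{-3/2})$, provided that the first $K+1$ eigenvalues are all separated. When the weights are learned by SimpleMKKM [2], they require this separation for every weight vector. Their bound then gains a factor $m+1$ and a constant that is exponential in the number of iterations.

This leaves open the true order of the stability and the cost of learning the weights. There is also a more basic difficulty. For $K\ge2$, no eigengap condition can hold on every sample, since a sample may consist of $n$ copies of one point. Weakening the eigenvalue assumptions is posed as future work in [1].

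We obtain three results.

1) We determine the stability of the embedding up to absolute constants. It has the same order for one kernel and for SimpleMKKM with any number of kernels. Only the $K$-th gap is needed, and only at the learned weights.

2) We give a smoothed method that is stable on all samples. Its trade-off between stability and accuracy is optimal among all algorithms.

3) We prove an $\mathcal O(1/n)$ bound on the expected excess risk of SimpleMKKM under a condition on the population alone.

Sections 2 and 3 give the notation and related work. Section 4 describes the methods, Section 5 states the results, Section 6 gives a counterexample for a non-convex weight rule, and Section 7 concludes. The proofs are in the appendix.

## 2 Notations

Let $k_1,\dots,k_m$ be positive semidefinite kernels on $\mathcal X$ with $k_p(x,x)\le1$ and with measurable feature maps $\phi_p$ into separable Hilbert spaces. Let $\triangle$ be the probability simplex in $\mathbb R^m$. For $b\in\mathbb R^m$, put $k_b=\sum_p b_p^2k_p$.

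For a sample $S=(x_1,\dots,x_n)$, the empirical measure is $\mathbb P_n$ and the Gram matrix of $k_b$ is $\mathbf K_b$. The eigenvalues of $\mathbf K_b/n$ are $s_1(b)\ge s_2(b)\ge\cdots$, padded with zeros. Two samples $S,S'$ are *neighbors* if they differ in at most one position. Primes mark quantities computed from $S'$.

The norm $\|\cdot\|$ is Euclidean for vectors and Hilbert–Schmidt for operators, and $\|\cdot\|_\infty$ is the supremum norm of a function. A point $\alpha\in\triangle$ is *$\eta$-stationary* for a function $J$ if $\nabla J(\alpha)\cdot(b-\alpha)\ge-\eta$ for all $b\in\triangle$. A minimizer at which $J$ is differentiable is $0$-stationary.

## 3 Related Work

**Multiple Kernel Clustering.** The closest work is [1]. Under eigengap assumptions, Liang et al. [3] later showed that the SimpleMKKM weights are within $\widetilde{\mathcal O}(K/\sqrt n)$ of the population weights in the infinity norm, and derived an excess risk bound from this. They also bounded the effect of keeping $r$ random points by $\widetilde{\mathcal O}(K\sqrt{1/r-1/n})$, which is $\widetilde{\mathcal O}(K/n)$ for one random deletion. Consistency and approximation of the weights are studied further in [4, 5]. Our stability bounds are deterministic, allow an arbitrary replacement, and control the embedding at every test point.

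**Algorithmic Stability.** Uniform stability is due to Bousquet and Elisseeff [6], and Lei et al. [7] treat pairwise losses. Zhang et al. [8] prove stability of strongly convex-concave and regularized saddle point problems. We use their idea of exchanging the two solutions. Trade-offs between stability and accuracy for convex problems appear in [9, 10].

**Spectral Methods.** The extension of eigenvectors to functions is analyzed in [11]. For PCA with an eigengap, sensitivity and average stability of order $1/n$ are known [12, 13], as are fast rates for the reconstruction error [14]. Our single-kernel upper bound is a perturbation estimate of the same kind. Lemma A.1 adapts the Fantope curvature and projection lemmas of Vu et al. [15]. The main new points here are the joint control of weights and embedding, and the matching lower bounds.

## 4 Framework

### 4.1 Kernel $k$-means and Multiple Kernel Clustering

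Relaxed kernel $k$-means with kernel $k_b$ attains the alignment $F(b)=\sum_{j\le K}s_j(b)$. SimpleMKKM minimizes $F$ over $\triangle$.

Given weights $\alpha$, let $(s_j,\mathbf u_j)$ be the eigenpairs of $\mathbf K_\alpha/n$ with $s_j>0$ and with orthonormal $\mathbf u_j$. Define

$$h_j(x)=\frac1{\sqrt n\,s_j}\sum_{i=1}^n u_{ij}k_\alpha(x,x_i),\qquad G(x,y)=\sum_j w_jh_j(x)h_j(y).\tag{1}$$

MKC-AE takes $w_j=1$ if $j\le K$ and $s_j>0$, and $w_j=0$ otherwise. Thus $G(x,y)$ is the inner product of the embeddings of $x$ and $y$. The pairwise loss is

$$\ell(x,y)=k_\alpha(x,x)-k_\alpha(x,y)G(x,y).\tag{2}$$

**Normalization.** The functions $h_j$ are orthonormal in $L^2(\mathbb P_n)$, matching the unit norm of the population eigenfunctions. The functions in Eqs. (8)–(9) of [1] are $h_j/\sqrt n$, and the first term of (2) is treated there as independent of the sample. Our proofs bound the two terms of (2) separately. Hence **each stability bound for $\ell$ below, divided by $n$, holds for the loss of [1]**. In our normalization, the main theorem of [1] reads $\mathcal O(K/\sqrt n)$.

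### 4.2 The Proposed Smoothed Method

To dispense with the eigengap, we replace the sharp cutoff by a ramp. For $\tau>0$ and eigenvalues $s_j=s_j(b)$, set

$$w_j=\min\Big\{1,\max\Big\{0,\frac{s_j-\theta}{\tau}-1\Big\}\Big\},\qquad F_\tau(b)=\sum_j\Big(w_js_j-\tau w_j-\frac\tau2w_j^2\Big),\tag{3}$$

where $\theta\ge0$ is the smallest number for which $\sum_jw_j\le K$. The case $\tau=0$ will mean the coefficients of MKC-AE, so that $F_0=F$.

The function $F_\tau$ is convex. It is differentiable at $\alpha$ if $\tau>0$, or if $\tau=0$ and $s_K(\alpha)>s_{K+1}(\alpha)$. By Lemma A.2, its partial derivatives there are $2\alpha_pa_p$, where

$$a_p=\iint k_p(x,y)G(x,y)\,d\mathbb P_n(x)\,d\mathbb P_n(y).\tag{4}$$

---

**Algorithm 1** Smoothed MKC-AE

**Require:** Sample $S$, kernels $k_1,\dots,k_m$, cluster number $K$, parameter $\tau\in[n^{-2},1]$.

1. Find any $n^{-2}$-stationary point $\alpha\in\triangle$ of $F_\tau(b)+\tau\|b\|^2$.
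2. Compute $w_j$ by (3) at $b=\alpha$, and $h_j$ by (1).

**Ensure:** The weights $\alpha$ and the embedding $x\mapsto(\sqrt{w_j}\,h_j(x))_{j:w_j>0}$.

---

This embedding may have more than $K$ coordinates. It has at most $1/\tau$ of them, and their total weight is at most $K$.

## 5 Theoretical Analysis

For $0<\gamma\le\lambda$, call $(S,\alpha)$ *$(\lambda,\gamma)$-regular* if

$$s_K(\alpha)\ge\lambda\|\alpha\|^2,\qquad s_K(\alpha)-s_{K+1}(\alpha)\ge\gamma\|\alpha\|^2.$$

The factor $\|\alpha\|^2\in[1/m,1]$ is the scale of $k_\alpha$. Without it, a dependence on $m$ would be hidden in the eigenvalues. Regularity forces $\lambda\le1/K$, and it is implied by the assumptions of [1].

### 5.1 Stability of Clustering on a Single Kernel

**Theorem 5.1.** *Let $m=1$. For $(\lambda,\gamma)$-regular neighbors, MKC-AE satisfies*

$$\|\ell-\ell'\|_\infty\le\|G-G'\|_\infty\le\frac3\lambda\min\Big\{1,\frac1{n\gamma}\Big\}.$$

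*Conversely, whenever $1/n\le\lambda\le1/(8K)$ and $0<\gamma\le\lambda$, there are $(\lambda,\gamma)$-regular neighbors for the linear kernel on a unit sphere with*

$$\|\ell-\ell'\|_\infty\ge\frac1{20\lambda}\min\Big\{1,\frac1{n\gamma}\Big\}.$$

**Remark 1.** This improves Theorem 5.2 of [1] by a factor $K\sqrt n$ and allows the leading $K$ eigenvalues to coincide. In the normalization of [1], the optimal order in $n$ is $n^{-2}$.

### 5.2 Stability of Clustering on Multiple Kernels

We first allow an arbitrary rule for choosing the weights.

**Proposition 5.2.** *Let $S,S'$ be neighbors and let $\alpha,\alpha'\in\triangle$. Suppose that $\mathbf K_\alpha/n$ and $\mathbf K'_{\alpha'}/n$ both have $K$-th eigenvalue at least $L$ and $K$-th gap at least $\Gamma$, where $0<\Gamma\le L$. Then MKC-AE satisfies*

$$\|\ell-\ell'\|_\infty\le\frac{3/n+10\|\alpha-\alpha'\|}{L\Gamma}.$$

If the weights change by at most $\eta$ in each coordinate, this is $\mathcal O(n^{-2}+\sqrt m\,\eta/n)$ in the normalization of [1]. Theorem 5.4 there gives $\mathcal O(Kn^{-3/2}+mK\eta/n)$.

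Bounding the weights first and then applying Proposition 5.2 pays for the eigengap twice. The next theorem avoids this loss by treating the weights and the eigenspace together.

**Theorem 5.3.** *Let $S,S'$ be neighbors, and let $(S,\alpha)$ and $(S',\alpha')$ be $(\lambda,\gamma)$-regular. Suppose that $\alpha$ is $(\|\alpha\|^2/n^2)$-stationary for $F$ and that $\alpha'$ is $(\|\alpha'\|^2/n^2)$-stationary for $F'$. Then, for all $n$, $K$ and $m$, MKC-AE satisfies*

$$\|G-G'\|_\infty\le\frac{84}{n\lambda\gamma},\qquad \|\alpha-\alpha'\|_1\le\frac{10}{n\sqrt{K\lambda\gamma}},\qquad \|\ell-\ell'\|_\infty\le\frac{124\max\{\|\alpha\|,\|\alpha'\|\}}{n\lambda\gamma}.$$

*For every $m$, the first bound is optimal up to an absolute constant when $1/n\le\gamma\le\lambda\le1/(8K)$.*

*The first bound also holds if stationarity is replaced by exact minimization of $F+\psi$ and $F'+\psi$ over a fixed convex subset of $\triangle$, where $\psi$ is any fixed convex penalty.*

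**Remark 2.** Learning the weights therefore costs only a constant factor in the worst-case stability of the embedding. In the normalization of [1], the loss bound is $\mathcal O(n^{-2})$, compared with $\mathcal O((m+1)Kn^{-3/2})$ in their Corollary 5.6. The theorem covers exact SimpleMKKM and any solver run to the stated tolerance, however many iterations it takes. For runs stopped before that tolerance, Proposition 5.2 still applies.

### 5.3 Stability without Eigenvalue Assumptions

An algorithm that ignores its input is perfectly stable, so a comparison of algorithms must fix their accuracy. Consider any algorithm that maps $S$ to weights $\alpha\in\triangle$ and a symmetric function $G$ on $\mathcal X^2$. We require the matrix $\mathbf W=(G(x_i,x_j)/n)_{ij}$ to satisfy

$$0\preceq\mathbf W\preceq\mathbf I_n,\qquad \operatorname{Tr}\mathbf W\le K.$$

This includes every $\mathbf W=\mathbf H\mathbf H^\top$ with $\mathbf H^\top\mathbf H=\mathbf I_K$, and all mixtures of such matrices.

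The algorithm is *$\varepsilon$-accurate* if on every sample its SimpleMKKM duality gap satisfies

$$F(\alpha)-\min_{b\in\triangle}\sum_pb_p^2a_p\le\varepsilon,\tag{5}$$

with $a_p$ as in (4). For $m=1$, the left side is the excess empirical risk. The algorithm is *$\beta$-uniformly stable* if $\|\ell-\ell'\|_\infty\le\beta$ for all neighbors.

**Theorem 5.4.** *For arbitrary base kernels, Algorithm 1 is $4K\tau$-accurate and $94/(n\tau^2)$-uniformly stable.*

**Theorem 5.5.** *Let $K/n\le\varepsilon\le1/(800m)$. There are $m$ kernels with $k_p(x,x)=1$ for which every $\varepsilon$-accurate, $\beta$-uniformly stable algorithm has*

$$\beta\ge\frac{K^2}{1440\,n\varepsilon^2}.$$

**Remark 3.** Taking $\tau=\varepsilon/(4K)$ in Theorem 5.4 gives $\beta\le1504K^2/(n\varepsilon^2)$. The optimal uniform stability in this range is therefore $\Theta(K^2/(n\varepsilon^2))$, for every $m$. The upper limit on $\varepsilon$ has the right order, because uniform weights with $G=0$ are $(1/m)$-accurate and have $\beta=0$.

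### 5.4 Generalization of Clustering

Let $S$ be drawn i.i.d. from $\mathbb P$. Let $F_{\mathbb P}(b)$ be the sum of the $K$ largest eigenvalues of the integral operator of $k_b$ on $L^2(\mathbb P)$. Following [1], we compare the risk of the output $(\hat\alpha,G)$ with that of the leading population eigenfunctions of $k_{\hat\alpha}$. The difference is

$$\mathcal E=F_{\mathbb P}(\hat\alpha)-\iint k_{\hat\alpha}(x,y)G(x,y)\,d\mathbb P(x)\,d\mathbb P(y).$$

It can be negative, since the $h_j$ are orthonormal under $\mathbb P_n$ rather than under $\mathbb P$.

**Theorem 5.6.** *(a) Let $\alpha^*$ minimize $F_{\mathbb P}$ over $\triangle$, and suppose that the integral operator of $k_{\alpha^*}$ has $K$-th gap $\Gamma>0$. Then MKC-AE with exact SimpleMKKM weights satisfies*

$$\mathbb E\,\mathcal E\le\frac{4\|\alpha^*\|^4}{n\Gamma}+4m^2\exp\Big(-\frac{n\Gamma^4}{80000}\Big).$$

*(b) For every $\mathbb P$ and $\zeta\in(0,1)$, with probability at least $1-\zeta$, Algorithm 1 satisfies*

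$$\mathcal E\le\frac32K\tau+9\sqrt{\frac{K\log(2m^2/\zeta)}{n}}.$$

**Remark 4.** Part (a) improves the rate $\widetilde{\mathcal O}(n^{-1/2})$ of [1] and assumes nothing about empirical eigenvalues. Part (b) is a routine uniform convergence bound, included to show that smoothing costs only $\mathcal O(K\tau)$ in the population as well.

## 6 An Example

Theorem 5.3 does not extend to all weight rules. Classical multiple kernel $k$-means minimizes $\sum_{j>K}s_j(b)$ over $\triangle$, which is a non-convex problem.

Take $K=m=2$, $\mathcal X=\{1,2,3\}^2$, and let $k_p(x,y)$ be $1$ if the $p$-th coordinates of $x$ and $y$ agree and $0$ otherwise. Start with $q\ge1$ copies of each point of $\{1,2\}^2$. Add $(1,3)$ to obtain $S$, or add $(3,1)$ to obtain $S'$.

On $S$, the first Gram matrix has rank $2$ and the second has rank $3$, so the unique minimizer is $\alpha=(1,0)$. Likewise $\alpha'=(0,1)$. Both pairs are $(2/5,2/5)$-regular. Yet at $x=(2,1)$ and $y=(2,2)$ we have $G(x,y)=n/(2q)>2$ and $G'(x,y)=0$. The change does not tend to zero with $n$.

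## 7 Conclusions and Future Work

We determined the stability of the out-of-sample embedding under an eigengap, for one kernel and for SimpleMKKM. We also determined the optimal trade-off between stability and accuracy when no eigengap is available. As in [1], the results concern the relaxed problem and not the final rounding by $k$-means. It remains to find the optimal dependence of the weight bound in Theorem 5.3 on $K$, $\lambda$ and $\gamma$, and the smallest sample size at which the rate in Theorem 5.6(a) holds.

# A Proofs

## A.1 Auxiliary Lemmas

Let $\mathcal H$ be the direct sum of the feature spaces, and let $\Pi_p$ project onto its $p$-th summand. Put $\phi=(\phi_1,\dots,\phi_m)$, $D_b=\sum_pb_p\Pi_p$ and $\phi_b=D_b\phi$. Then $\phi_b$ is a feature map of $k_b$, and $\|\phi_b(x)\|\le\|b\|$.

For a probability measure $\mu$, define

$$\Sigma=\int\phi\otimes\phi\,d\mu,\qquad C_b=D_b\Sigma D_b,\qquad T_b=\sum_pb_p^2T_p,$$

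where $T_p$ is the integral operator of $k_p$ on $L^2(\mu)$. With $Av=\langle v,\phi_b(\cdot)\rangle$, we have $C_b=A^*A$ and $T_b=AA^*$. These operators therefore share their nonzero eigenvalues, which for $\mu=\mathbb P_n$ are those of $\mathbf K_b/n$. This defines $w_j$ and $F_\tau$ for any $\mu$.

Fix $\tau\ge0$ and write

$$\Omega(Z)=\tau\operatorname{Tr}Z+\frac\tau2\|Z\|^2,\qquad f(C)=\sup_{Z\in\mathcal F}\{\langle Z,C\rangle-\Omega(Z)\},$$

where $\mathcal F=\{Z:0\preceq Z\preceq I,\ \operatorname{Tr}Z\le K\}$. Every $Z\in\mathcal F$ has $\|Z\|^2\le K$.

Let $C\succeq0$ be trace class, with orthonormal eigenbasis $v_j$ and eigenvalues $s_j$, the largest $K+1$ listed first in decreasing order. Put

$$P=\sum_{j:w_j>0}w_j\,v_j\otimes v_j,\qquad M=\sum_{j:w_j>0}\frac{w_j}{s_j}\,v_j\otimes v_j.$$

Call $L>0$ a *floor* if $s_j\ge L$ whenever $w_j>0$. Call $\Gamma>0$ a *curvature* if $\Gamma=\tau$, or if $\tau=0$ and $\Gamma\le s_K-s_{K+1}$. When $\tau>0$, the number $\tau$ is always both a floor and a curvature.

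**Lemma A.1** (cf. [15]). *The supremum defining $f(C)$ is attained at $P$. Hence $F_\tau(b)=f(C_b)=f(T_b)$. If $\Gamma$ is a curvature, then for $Z\in\mathcal F$ and self-adjoint Hilbert–Schmidt $E$,*

$$\langle Z,C\rangle-\Omega(Z)\le f(C)-\frac\Gamma2\|Z-P\|^2,\tag{6}$$

$$f(C+E)\le f(C)+\langle P,E\rangle+\frac{\|E\|^2}{2\Gamma}.\tag{7}$$

*Proof.* Put $z_j=\langle v_j,Zv_j\rangle\in[0,1]$.

For $\tau=0$, attainment is Ky Fan's maximum principle. Suppose that $\Gamma$ is a curvature, and let $t=\sum_{j\le K}(1-z_j)$. Then $\sum_{j>K}z_j\le t$, so $\langle P-Z,C\rangle\ge(s_K-s_{K+1})t$. Also $\|Z-P\|^2\le2K-2(K-t)=2t$. This gives (6).

For $\tau>0$, put $c_j=s_j-\tau-\tau w_j-\theta$. The objective at $Z$ minus the objective at $P$ equals

$$\sum_jc_j(z_j-w_j)+\theta\sum_j(z_j-w_j)-\frac\tau2\|Z-P\|^2.$$

By (3), $c_j\le0$ if $w_j=0$, $c_j\ge0$ if $w_j=1$, and $c_j=0$ otherwise. So the first term is nonpositive. The second is nonpositive because $\sum_jw_j=K$ when $\theta>0$. This proves attainment and (6).

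For (7), add $\langle Z,E\rangle$ to (6) and use $\langle Z-P,E\rangle\le\frac\Gamma2\|Z-P\|^2+\|E\|^2/(2\Gamma)$. $\square$

In particular, $F_\tau(b)=f(T_b)$ is a supremum of convex quadratics in $b$, so it is convex.

From now on take $C=C_\alpha$. For $s_j>0$, the functions $h_j=\langle v_j,\phi_\alpha(\cdot)\rangle/\sqrt{s_j}$ are orthonormal eigenfunctions of $T_\alpha$. They agree with (1) when $\mu=\mathbb P_n$. Thus

$$G(x,y)=\langle\phi_\alpha(x),M\phi_\alpha(y)\rangle,\qquad \|G\|_\infty\le\|\alpha\|^2/L$$

for any floor $L$. Define $a_p\ge0$ by (4) with $\mu$ in place of $\mathbb P_n$, and put $g_p=2\alpha_pa_p$.

The next lemma is the key step. One quadratic form $Q$ both measures the convexity of the objective and controls the effect of the weights on the embedding.

**Lemma A.2.** *Let $L$ be a floor, let $\delta\in\mathbb R^m$, and put $Q=\sum_pa_p\delta_p^2$. Then:*

1. $\langle P,C_{\alpha+\delta}\rangle-\Omega(P)\ge F_\tau(\alpha)+g\cdot\delta$.
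2. $F_\tau(\alpha+\delta)\ge F_\tau(\alpha)+g\cdot\delta+Q$.
3. $\|P\phi_\delta(x)\|\le\|\alpha\|\sqrt{Q/L}$ *for all $x\in\mathcal X$.*
4. $\|D_\delta\Sigma D_\alpha M\|\le\sqrt{Q/L}$.

*If $C_\alpha$ has a curvature, then $F_\tau$ is differentiable at $\alpha$ with gradient $g$.*

*Proof.* All sums over $j$ are restricted to $w_j>0$. Put $y_{jp}=\Pi_p\Sigma D_\alpha v_j$. The eigenvalue equation and the definition of $a_p$ give

$$\Pi_pv_j=\frac{\alpha_p}{s_j}y_{jp},\qquad a_p=\sum_jw_j\langle h_j,T_ph_j\rangle=\sum_j\frac{w_j}{s_j}\|y_{jp}\|^2.\tag{8}$$

Expanding $C_{\alpha+\delta}$ and using (8),

$$\langle P,C_{\alpha+\delta}-C_\alpha\rangle=2\sum_{j,p}w_j\delta_p\langle\Pi_pv_j,y_{jp}\rangle+\langle P,C_\delta\rangle=g\cdot\delta+\langle P,C_\delta\rangle.\tag{9}$$

The last term is nonnegative, which proves part 1.

For part 2, take $W=\sum_jw_j\,h_j\otimes h_j$ on $L^2(\mu)$. It is feasible and $\Omega(W)=\Omega(P)$. Hence $f(T_b)\ge\sum_pa_pb_p^2-\Omega(P)$, with equality at $b=\alpha$. Expand this at $b=\alpha+\delta$.

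By (8), $\|P\Pi_p\|^2=\alpha_p^2\sum_j(w_j/s_j)^2\|y_{jp}\|^2\le\alpha_p^2a_p/L$. Therefore

$$\|P\phi_\delta(x)\|\le\sum_p|\delta_p|\alpha_p\sqrt{a_p/L}\le\|\alpha\|\sqrt{Q/L},$$

which is part 3. Part 4 follows from

$$\|D_\delta\Sigma D_\alpha M\|^2=\sum_p\delta_p^2\sum_j(w_j/s_j)^2\|y_{jp}\|^2\le Q/L.$$

Finally, (7) and (9) give $F_\tau(\alpha+\delta)\le F_\tau(\alpha)+g\cdot\delta+\mathcal O(\|\delta\|^2)$. Together with part 2, this proves differentiability. $\square$

We now compare two pairs $(\mu,\alpha)$ and $(\mu',\alpha')$. Write

$$\delta=\alpha'-\alpha,\qquad d=\|P-P'\|,\qquad \sigma=(g'-g)\cdot\delta,\qquad E_b=C'_b-C_b,$$

and $Q=\sum_pa_p\delta_p^2$, $Q'=\sum_pa'_p\delta_p^2$.

**Lemma A.3.** *If $C_\alpha$ and $C'_{\alpha'}$ have curvatures $\Gamma$ and $\Gamma'$, then*

$$Q+Q'\le\sigma+\langle P,E_\alpha\rangle-\langle P',E_{\alpha'}\rangle+\frac{\|E_\alpha\|^2}{2\Gamma}+\frac{\|E_{\alpha'}\|^2}{2\Gamma'},\tag{10}$$

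$$Q+Q'+\frac{\Gamma+\Gamma'}2d^2\le2\sigma+\langle P+P',E_\alpha-E_{\alpha'}\rangle+\frac{\|E_\alpha\|^2}{2\Gamma}+\frac{\|E_{\alpha'}\|^2}{2\Gamma'}.\tag{11}$$

*Proof.* Apply Lemma A.2(2) to both pairs and add:

$$Q+Q'\le\sigma+[F'_\tau(\alpha)-F_\tau(\alpha)]+[F_\tau(\alpha')-F'_\tau(\alpha')].$$

Bound the two brackets by (7), applied at $C_\alpha$ and at $C'_{\alpha'}$ respectively. This gives (10).

Next, Lemma A.2(1) and (6) at $C'_{\alpha'}$ with $Z=P$ give

$$F_\tau(\alpha)+g\cdot\delta\le F'_\tau(\alpha')-\frac{\Gamma'}2d^2-\langle P,E_{\alpha'}\rangle.$$

Exchanging the pairs gives

$$F'_\tau(\alpha')-g'\cdot\delta\le F_\tau(\alpha)-\frac\Gamma2d^2+\langle P',E_\alpha\rangle.$$

Adding these two inequalities to (10) gives (11). $\square$

**Lemma A.4.** *If $L$ is a floor for both pairs and $C'_{\alpha'}-C_\alpha=X+Y+Z$ with $X,Y,Z$ Hilbert–Schmidt, then*

$$\|M-M'\|\le\frac1L\Big(d+\|XM'\|+\frac{\|Y\|}L+\|MZ\|\Big).$$

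*Proof.* Let $\omega_i$ and $\omega'_j$ be the eigenvalues of $M$ and $M'$ at $v_i$ and $v'_j$. Put $c_{ij}=\min\{w_i,w'_j\}/(s_is'_j)$, interpreted as $0$ if the minimum is $0$. Then

$$|\omega_i-\omega'_j|\le\frac{|w_i-w'_j|}L+c_{ij}|s_i-s'_j|,\qquad c_{ij}\le\frac1L\min\Big\{\omega'_j,\frac1L,\omega_i\Big\}.$$

Indeed, for $w\ge w'>0$ we have $w/s-w'/s'=(w-w')/s+w'(1/s-1/s')$, and the other cases are symmetric or immediate.

Multiplying the first inequality by $|\langle v_i,v'_j\rangle|$ gives

$$|\langle v_i,(M-M')v'_j\rangle|\le\frac1L|\langle v_i,(P-P')v'_j\rangle|+c_{ij}|\langle v_i,(X+Y+Z)v'_j\rangle|.$$

Use the three bounds on $c_{ij}$ for $X$, $Y$ and $Z$ respectively, and take the $\ell_2$ norm over $(i,j)$. $\square$

We will also use the identity

$$G(x,y)-G'(x,y)=\langle\phi_\alpha(x),(M-M')\phi_{\alpha'}(y)\rangle-\langle\phi_\alpha(x),M\phi_\delta(y)\rangle-\langle M'\phi_\delta(x),\phi_{\alpha'}(y)\rangle.\tag{12}$$

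If $\kappa\ge\max\{\|\alpha\|^2,\|\alpha'\|^2\}$, then $\|k_\alpha-k_{\alpha'}\|_\infty\le2\sqrt\kappa\|\delta\|$. Hence

$$\|\ell-\ell'\|_\infty\le2\sqrt\kappa\,\|\delta\|\,(1+\|G'\|_\infty)+\kappa\|G-G'\|_\infty.\tag{13}$$

For neighbors in which $z$ is replaced by $z'$,

$$E_b=\frac1n\big(\phi_b(z')\otimes\phi_b(z')-\phi_b(z)\otimes\phi_b(z)\big),\qquad \|E_b\|\le\frac{\sqrt2\|b\|^2}n.\tag{14}$$

**Lemma A.5.** *Let $S,S'$ be neighbors, and assume one of the following.*

- *$\tau=0$, both pairs are $(\lambda,\gamma)$-regular, and $\kappa:=\|\alpha\|^2\ge\kappa':=\|\alpha'\|^2$.*
- *$0<\tau\le1$. In this case set $\lambda=\gamma=\tau$ and $\kappa=\kappa'=1$.*

*Then*

$$Q+Q'+\gamma\kappa d^2\le4\sigma+\frac{36\kappa}{n^2\gamma}.\tag{15}$$

*If moreover $\sigma\le2\kappa/n^2$, then $\|G-G'\|_\infty\le84/(n\lambda\gamma)$.*

*Proof.* In both cases, $\lambda\kappa$ and $\lambda\kappa'$ are floors for the two pairs, and $\gamma\kappa$ and $\gamma\kappa'$ are curvatures. By (14) and Lemma A.2(3),

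$$|\langle P,E_\alpha-E_{\alpha'}\rangle|\le\frac2n\sup_x|\langle P\phi_\delta(x),\phi_{\alpha+\alpha'}(x)\rangle|\le\frac4n\sqrt{\frac{\kappa Q}\lambda}\le\frac Q2+\frac{8\kappa}{n^2\gamma}.$$

The same holds with $P',Q'$ in place of $P,Q$. By (14), each of the last two terms of (11) is at most $\kappa/(n^2\gamma)$. Substituting into (11) and multiplying by $2$ gives (15).

Now suppose that $\sigma\le2\kappa/n^2$, and put $\rho=7/(n\gamma)$. Since $\gamma\le1$,

$$Q+Q'\le\gamma\kappa\rho^2,\qquad d\le\rho.\tag{16}$$

We must show that $\|G-G'\|_\infty\le12\rho/\lambda$. If $\rho>1/4$, this follows from $\|G\|_\infty,\|G'\|_\infty\le1/\lambda$. So assume $\rho\le1/4$.

We claim that $L=\lambda\kappa/2$ is a floor for both pairs. Only the primed pair with $\tau=0$ needs proof. Let $h$ be a unit vector in the span of $h_1,\dots,h_K$, and put $t_p=\langle h,T_ph\rangle$. By (8), $0\le t_p\le a_p$. The triangle inequality and (16) give

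$$\langle h,T_{\alpha'}h\rangle^{1/2}=\Big(\sum_p(\alpha_p+\delta_p)^2t_p\Big)^{1/2}\ge\sqrt{\lambda\kappa}-\sqrt Q\ge\frac34\sqrt{\lambda\kappa}.$$

By the min-max principle, the $K$-th eigenvalue of $C_{\alpha'}$ is at least $9\lambda\kappa/16$. By (14), passing to $C'_{\alpha'}$ lowers it by at most $\kappa/n\le\lambda\kappa/28$. Since $9/16-1/28>1/2$, the claim follows.

Decompose

$$C'_{\alpha'}-C_\alpha=\underbrace{D_\delta\Sigma'D_{\alpha'}}_X+\underbrace{D_\alpha(\Sigma'-\Sigma)D_{\alpha'}}_Y+\underbrace{D_\alpha\Sigma D_\delta}_Z.$$

By (16), $\sqrt{Q/L}+\sqrt{Q'/L}\le2\rho$. Lemma A.2(4) therefore gives $\|XM'\|+\|MZ\|\le2\rho$. Also $\|Y\|/L\le2\kappa/(nL)=4/(n\lambda)\le\rho$. Lemma A.4 yields $\|M-M'\|\le4\rho/L$, so the first term of (12) is at most $4\kappa\rho/L$ in absolute value.

Since $\|Mv\|\le\|Pv\|/L$ for all $v$, and likewise for $M'$, Lemma A.2(3) bounds the other two terms of (12) together by $2\kappa\rho/L$. The total is $6\kappa\rho/L=12\rho/\lambda$. $\square$

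## A.2 Proofs of Theorem 5.1 and Proposition 5.2

*Upper bounds.* Work under the assumptions of Proposition 5.2, and put $Y=C'_{\alpha'}-C_\alpha$. By (14) and $\|C_{\alpha'}-C_\alpha\|\le2\|\delta\|$, we have $\|Y\|\le\sqrt2/n+2\|\delta\|$.

Applying (6) to both pairs gives $\Gamma d^2\le\langle P'-P,Y\rangle$, so $d\le\|Y\|/\Gamma$. Lemma A.4 with $X=Z=0$ then gives $\|M-M'\|\le2\|Y\|/(L\Gamma)$. By (12) and $\Gamma\le L\le1$,

$$\|G-G'\|_\infty\le\frac{3/n+6\|\delta\|}{L\Gamma}.$$

Now (13) with $\kappa=1$ proves Proposition 5.2. For $m=1$ we have $\delta=0$. Together with the trivial bound $2/\lambda$, this proves the upper bound of Theorem 5.1.

*Lower bound.* We may assume $\gamma\ge1/n$, because the example for $\gamma=1/n$ also serves for smaller $\gamma$. Put $r=\lceil n\lambda\rceil+2$ and $t=\lceil n\gamma\rceil+1$, so that $r-t\ge1$. Let $e_1,e_2,\dots$ be orthonormal vectors, and let $z_\pm=(e_K\pm e_{K+1})/\sqrt2$.

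The sample $S_\pm$ contains $r$ copies of each of $e_1,\dots,e_K$, then $r-t$ copies of $e_{K+1}$, and the point $z_\pm$. This uses at most $(K+1)r\le8Kn\lambda\le n$ positions. Fill the remaining positions with $e_{K+2},e_{K+3},\dots$, once each.

On the span of $e_K$ and $e_{K+1}$, the operator $n\Sigma$ is

$$\begin{pmatrix}r+\frac12&\pm\frac12\\ \pm\frac12&r-t+\frac12\end{pmatrix}.$$

Its eigenvalues are $r+\frac12(1-t\pm\sqrt{t^2+1})$ on both samples. The larger one, $\nu$, lies in $[r+\frac12,r+1]$, and the smaller one lies in $[r-t,r-t+\frac12]$. The other eigenvalues of $n\Sigma$ are $r$, with multiplicity $K-1$, and numbers at most $1$. Hence $ns_K\ge r$ and $n(s_K-s_{K+1})\ge t-\frac12$, so both samples are regular.

The eigenvector for $\nu$ on $S_\pm$ is $(\cos\vartheta,\pm\sin\vartheta)$, where $\sin2\vartheta=1/\sqrt{t^2+1}$. Thus $G_\pm(z_+,z_+)=n(1\pm\sin2\vartheta)/(2\nu)$. The two losses at $(z_+,z_+)$ differ by

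$$\frac n{\nu\sqrt{t^2+1}}\ge\frac n{(r+1)(t+1)}\ge\frac n{5n\lambda\cdot4n\gamma}=\frac1{20n\lambda\gamma}.\qquad\square$$

## A.3 Proof of Theorem 5.3

By symmetry, assume $\kappa=\|\alpha\|^2\ge\|\alpha'\|^2$. Stationarity gives $g\cdot\delta\ge-\kappa/n^2$ and $g'\cdot\delta\le\kappa/n^2$. Hence $\sigma\le2\kappa/n^2$, and Lemma A.5 gives the first bound.

The second bound is trivial if $K\lambda<n^{-2}$, since $\|\delta\|_1\le2$. Otherwise $F(\alpha)\ge K\lambda\kappa\ge\kappa/n^2$. We have $g\cdot\alpha=2F(\alpha)$, so stationarity tested at the $p$-th vertex of $\triangle$ gives

$$2\alpha_pa_p\ge2F(\alpha)-\kappa/n^2\ge F(\alpha).$$

Thus $\sum_p1/a_p\le2/F(\alpha)$. By the Cauchy–Schwarz inequality and (16),

$$\|\delta\|_1^2\le Q\sum_p\frac1{a_p}\le\frac{2\gamma\kappa\rho^2}{K\lambda\kappa}=\frac{98}{n^2K\lambda\gamma}.$$

In particular $\|\delta\|\le10/(n\gamma)$. Then (13) gives $\|\ell-\ell'\|_\infty\le(40\sqrt\kappa+84\kappa)/(n\lambda\gamma)$, which implies the third bound.

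For optimality, take $m$ copies of the kernel $k$ from the lower bound of Theorem 5.1. Then $k_\alpha=\|\alpha\|^2k$, so neither $G$ nor regularity depends on $\alpha$. The same neighbors give $\|G-G'\|_\infty\ge1/(20n\lambda\gamma)$.

For the penalized problem, optimality along the segment between $\alpha$ and $\alpha'$ and convexity of $\psi$ give

$$g\cdot\delta+\psi(\alpha')-\psi(\alpha)\ge0,\qquad -g'\cdot\delta+\psi(\alpha)-\psi(\alpha')\ge0.$$

Hence $\sigma\le0$, and Lemma A.5 applies again. $\square$

## A.4 Proof of Theorem 5.4

*Stability.* The two stationarity conditions give $\sigma+2\tau\|\delta\|^2\le2/n^2$. Lemma A.5 yields $\|G-G'\|_\infty\le84/(n\tau^2)$.

The left side of (15) is nonnegative, so $8\tau\|\delta\|^2\le44/(n^2\tau)$. Hence $\|\delta\|\le5/(2n\tau)$. Since $1+\|G'\|_\infty\le2/\tau$, inequality (13) gives $\|\ell-\ell'\|_\infty\le94/(n\tau^2)$.

*Accuracy.* The matrix $\mathbf W=\sum_jw_j\mathbf u_j\mathbf u_j^\top$ is feasible. Since $0\le\Omega\le\frac32K\tau$ on $\mathcal F$,

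$$F(\alpha)\le F_\tau(\alpha)+\tfrac32K\tau\le\langle P,C_\alpha\rangle+\tfrac32K\tau=\sum_pa_p\alpha_p^2+\tfrac32K\tau.\tag{17}$$

The convex function $b\mapsto\sum_p(a_p+\tau)b_p^2$ has gradient $g+2\tau\alpha$ at $\alpha$. Stationarity therefore gives, for every $b\in\triangle$,

$$\sum_pa_pb_p^2\ge\sum_pa_p\alpha_p^2-\tau-n^{-2}.$$

The left side of (5) is thus at most $\frac32K\tau+2\tau\le4K\tau$. $\square$

## A.5 Proof of Theorem 5.5

Let $\mathcal X=\{1,\dots,n\}$, $k_1(x,y)=\mathbf 1\{x=y\}$, and $k_p\equiv1$ for $p\ge2$. Put

$$t=\lceil8n\varepsilon/K\rceil,\qquad \pi=(t+1)/n,\qquad N=n-Kt.$$

The assumptions on $\varepsilon$ give $t\le9n\varepsilon/K$, $8\varepsilon\le K\pi\le10\varepsilon$ and $N\ge n/2\ge K$. Choose disjoint sets $B_1,\dots,B_K\subseteq\{1,\dots,N\}$, each of size $B=\lfloor N/K\rfloor\ge n/(4K)$.

For $J=(j_1,\dots,j_K)\in B_1\times\dots\times B_K$, let $S_J$ list the points $1,\dots,N$, followed by $t$ copies of each of $j_1,\dots,j_K$. Its empirical measure $\mu$ has mass $\pi$ at each $j_i$ and mass $1/n$ at the other points of $\{1,\dots,N\}$.

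Let $(\alpha,G)$ be the output on $S_J$, and let $\ell_J$ be its loss. Feasibility of $\mathbf W$ gives

$$G(x,x)\ge0\quad(x\le N),\qquad \sum_{x\le N}\mu(x)G(x,x)\le K.\tag{18}$$

Also $\ell_J(x,x)=\|\alpha\|^2(1-G(x,x))$.

*The repeated points have very negative loss.* Since $a_1=\sum_x\mu(x)^2G(x,x)$, (18) implies

$$a_1\le K\pi,\qquad a_1\le\pi^2\sum_iG(j_i,j_i)+K/n.$$

Taking $b=(1,0,\dots,0)$ in (5) gives $F(\alpha)\le a_1+\varepsilon\le11\varepsilon$. On the other hand, $F(\alpha)\ge\sum_{p\ge2}\alpha_p^2\ge(1-\alpha_1)^2/m$. Hence $(1-\alpha_1)^2\le11/800$, and so $\alpha_1^2\ge1/2$.

The $K$ largest eigenvalues of $T_1$ equal $\pi$, so $F(\alpha)\ge K\pi/2$. Therefore

$$\pi^2\sum_iG(j_i,j_i)\ge K\pi/2-2\varepsilon\ge K\pi/4.$$

As $1/2\le\|\alpha\|^2\le1$, it follows that

$$\frac1K\sum_i\ell_J(j_i,j_i)\le1-\frac1{8\pi}\le1-\frac K{80\varepsilon}.\tag{19}$$

*Independent points do not.* Draw $J$ and $\tilde J$ independently and uniformly from $B_1\times\dots\times B_K$. By (18), $\sum_{x\le N}G(x,x)\le nK$. Hence

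$$\frac1K\sum_i\mathbb E\,\ell_J(\tilde j_i,\tilde j_i)\ge-\frac{nK}{KB}\ge-4K.\tag{20}$$

*Comparison.* Let $J^i$ be $J$ with $j_i$ replaced by $\tilde j_i$. Exchanging $j_i$ and $\tilde j_i$ preserves the joint distribution, so $\mathbb E\,\ell_J(\tilde j_i,\tilde j_i)=\mathbb E\,\ell_{J^i}(j_i,j_i)$. The samples $S_J$ and $S_{J^i}$ differ in at most $t$ positions, so $\|\ell_J-\ell_{J^i}\|_\infty\le t\beta$. Now (19) and (20) give

$$t\beta\ge\frac K{80\varepsilon}-5K\ge\frac K{160\varepsilon}.$$

Dividing by $t\le9n\varepsilon/K$ proves the theorem. $\square$

## A.6 Proof of Theorem 5.6

In this proof, unprimed quantities refer to $\mu=\mathbb P$ and primed ones to $\mu'=\mathbb P_n$. Put $\xi=\max_{p,q}\|\Pi_p(\Sigma'-\Sigma)\Pi_q\|$. For all $b,c\in\mathbb R^m$,

$$\|D_b(\Sigma'-\Sigma)D_c\|^2=\sum_{p,q}b_p^2c_q^2\|\Pi_p(\Sigma'-\Sigma)\Pi_q\|^2\le\|b\|^2\|c\|^2\xi^2.\tag{21}$$

By [16, Theorem 3.5], the average of $n$ independent centered vectors of norm at most $2$ in a separable Hilbert space has norm exceeding $u$ with probability at most $2e^{-nu^2/8}$. Hence

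$$\Pr(\xi>u)\le2m^2e^{-nu^2/8}.\tag{22}$$

Take $\alpha'=\hat\alpha$. The double integral in $\mathcal E$ equals $\sum_{j:w'_j>0}(w'_j/s'_j)\|C_{\alpha'}v'_j\|^2$. Expanding $\|C_{\alpha'}v'_j-s'_jv'_j\|^2\ge0$ gives

$$\|C_{\alpha'}v'_j\|^2/s'_j\ge s'_j-2\langle v'_j,E_{\alpha'}v'_j\rangle.$$

Consequently

$$\mathcal E\le F(\alpha')-\langle P',C'_{\alpha'}\rangle+2\langle P',E_{\alpha'}\rangle.\tag{23}$$

*Part (b).* Elements of $\mathcal F$ have norm at most $\sqrt K$. So $F(\alpha')\le F'(\alpha')+\sqrt K\xi$ and $\langle P',E_{\alpha'}\rangle\le\sqrt K\xi$. By (17) for the empirical problem, (23) is at most $\frac32K\tau+3\sqrt K\xi$. Now apply (22).

*Part (a).* Put $\alpha=\alpha^*$ and $r=\Gamma/16$, and consider the event $\mathcal A=\{\xi\le\Gamma^2/100\}$. Comparing $\alpha$ with the uniform weights gives $K\Gamma\le F(\alpha)\le1/m$.

On $\mathcal A$, every $b\in\triangle$ with $\|b-\alpha\|_1\le r$ satisfies $\|C'_b-C_\alpha\|\le\xi+2r\le\Gamma/4$. By Weyl's inequality, $\Gamma/2$ is then a curvature of $C'_b$.

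We claim that $\|\hat\alpha-\alpha\|_1\le r$ on $\mathcal A$. Suppose not, and temporarily let $\alpha'$ be the point on the segment from $\alpha$ to $\hat\alpha$ with $\|\delta\|_1=r$. Since $F'(\hat\alpha)\le F'(\alpha')$, Lemma A.2(2) gives $g'\cdot\delta\le0$. Optimality of $\alpha$ gives $g\cdot\delta\ge0$. Thus $\sigma\le0$.

Optimality of $\alpha$ also gives $\alpha_pa_p\ge F(\alpha)\ge K\Gamma$ for all $p$. As in Section A.3, this implies $Q\ge K\Gamma r^2$. By (21), $\|E_\alpha-E_{\alpha'}\|\le2r\xi$. Since $\xi\le0.16\,\Gamma r$, inequality (11) yields

$$K\Gamma r^2\le4\sqrt K\,r\xi+\frac{3\xi^2}{2\Gamma}\le0.68\,K\Gamma r^2.$$

This contradiction proves the claim.

Return to $\alpha'=\hat\alpha$. On $\mathcal A$ we may take $\Gamma'=\Gamma/2$, and $\sigma\le0$ because both weight vectors are minimizers. Apply (7) at $C'_{\alpha'}$ to (23), and then use (10):

$$\mathcal E\le\langle P',E_{\alpha'}\rangle+\frac{\|E_{\alpha'}\|^2}\Gamma\le\langle P,E_\alpha\rangle+\frac{\|E_\alpha\|^2}{2\Gamma}+\frac{2\|E_{\alpha'}\|^2}\Gamma.$$

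Define the deterministic vector $c$ by $c_p=\alpha_p+r$. On $\mathcal A$ we have $0\le\alpha'_p\le c_p$, so the identity in (21) gives $\|E_{\alpha'}\|\le\|E_c\|$. Moreover, $\|c\|\le\|\alpha\|+1/(16\sqrt m)\le\frac{17}{16}\|\alpha\|$.

Outside $\mathcal A$ we use $\mathcal E\le1$ and $\langle P,E_\alpha\rangle\ge-1$. Thus, on every sample,

$$\mathcal E\le\langle P,E_\alpha\rangle+\frac{\|E_\alpha\|^2}{2\Gamma}+\frac{2\|E_c\|^2}\Gamma+2\cdot\mathbf 1_{\mathcal A^c}.$$

The first term has mean zero, and $\mathbb E\|E_b\|^2\le\|b\|^4/n$ for every deterministic $b$. Since $\frac12+2(17/16)^4<4$, taking expectations and applying (22) proves part (a). $\square$
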